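\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bet}{\operatorname{Beta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{Can a $k$-d tree do worse than random guessing?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Defeatist search in a $k$-d tree with $N$ leaves inspects a $1/N$ fraction of the data, so the natural baseline for its chance of finding the nearest neighbor is $1/N$. Bazzani and Dasgupta recently showed that on a broad class of high-dimensional product distributions it does no better than this, up to a constant. We ask whether it can do worse when the query has the same distribution as the data. In dimension $d\le\log N$, we show that the smallest success probability over all absolutely continuous distributions is of order $N^{-1+1/d}\,2^{-\Theta(d)}$. The dimension up to which defeatist search beats guessing on every distribution is $\Theta(\sqrt{\log N})$. In polylogarithmic dimension, the success probability can be below any given inverse polynomial in the number of data points. Product distributions behave differently. In every dimension, and with no bounds on the marginal densities, their success probability is $\Omega(1/N)$, with a constant that tends to the optimal value $1$ as the leaf size grows. All of the results allow leaves with as few as two points.
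\end{abstract}

\section{Introduction}

A $k$-d tree \cite{Bentley} stores $n$ points of $\R^d$ by halving them at the median of the first coordinate, halving each part at its median of the second coordinate, and so on cyclically, until there are $N=n/n_0$ leaves with $n_0$ points each. \emph{Defeatist search} sends a query down the tree and examines only the leaf it reaches. It succeeds if that leaf holds the query's nearest neighbor. Write $S(\mu)$ for the probability of success when the data and the query are independent samples from $\mu$.

Examining $n_0$ points chosen at random succeeds with probability $1/N$. Bazzani and Dasgupta \cite[Theorem~2]{BD} proved that $S(\mu)=\OO(1/N)$ when $d=\Omega(\log^3 n)$ and $\mu$ is a product distribution on the cube with marginal densities bounded below. They also suggested that uniform data may be the worst case for $k$-d trees. It is tempting to regard guessing as a floor, since a tree that groups points by their coordinates ought to be uninformative at worst. We ask whether the floor exists, and if it does not, in which dimension it gives way.

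Our main result identifies the worst case. There are absolute constants $c_1,c_2>0$ such that, for all $d$ and all $n_0\ge2$,
\begin{equation}\label{eq:main}
\frac{1}{24\,d\,\tau_d}\,N^{-1+1/d}\;\le\;\inf_\mu S(\mu)\;\le\;c_1\,2^{-c_2\min(d,\,\log N)}\,N^{-1+1/d}
\end{equation}
(Theorems~\ref{thm:hard} and~\ref{thm:all}). The infimum is over absolutely continuous distributions on $\R^d$, and $\tau_d=2^{\Theta(d)}$ is the kissing number. Relative to guessing, the tree thus gains a factor $N^{1/d}$ and can be made to lose a factor exponential in $d$. The two balance at $d=\Theta(\sqrt{\log N})$. Below this scale defeatist search beats guessing on every distribution, and above it there are distributions on which guessing is better by an unbounded factor (Corollary~\ref{cor:threshold}). In the polylogarithmic dimensions considered in \cite{BD}, the success probability can be as small as $n^{-a}$ for any fixed $a$ (Theorem~\ref{thm:high}).

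For independent coordinates the floor does exist. Every absolutely continuous product distribution, in every dimension, has $S(\mu)\ge\kappa(n_0)/N$, where $\kappa(n_0)$ is positive and tends to $1$ as $n_0\to\infty$ (Theorem~\ref{thm:product}). For a random query, the bound of Bazzani and Dasgupta is therefore tight on every distribution that it covers. For defeatist search in their range of dimensions, uniform data is the worst case among product distributions up to a constant factor, but it is far from the worst case in general.

We know of no earlier guarantee on the success probability of a $k$-d tree that holds for all absolutely continuous distributions. The guarantee in \cite[Theorem~6]{BD} is for uniform data and large leaves, and the distribution-free result \cite[Theorem~8]{BD} bounds the distance to the returned point. Panigrahy \cite{Panigrahy} bounds the success probability from above for queries planted near uniform data. Dasgupta and Sinha \cite{DS} obtain data-dependent guarantees for trees with random split directions, and exhibit one query and one data set on which coordinate splits do badly. Our hard instances must defeat nearly all queries drawn from the data distribution itself. The comparison with chance has also been made in classification: Bleakley and Ramdas \cite{BR} show that the nearest neighbor rule with one example per class need not beat it.

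Several of our tools are borrowed. Deriving distribution-free inequalities from Tur\'an's theorem is due to Katona \cite{Katona}, and packing and kissing numbers appear in related inequalities of Alon and Yuster \cite{AY} and Li and Madiman \cite{LM}. We combine this method with Stone's angle argument \cite{Stone} and the classical count of cells met by an axis-parallel flat \cite{Bentley,LW}. The beta laws for median splits are standard \cite[Chapter~20]{DGL}. Theorem~\ref{thm:hard} exploits hubs, points that are near neighbors of many others \cite{RNI}. Theorem~\ref{thm:high} uses a Reed--Solomon configuration that Karthik and Manurangsi \cite{KM} introduced for the closest pair problem.

Like those of \cite{BD}, our results concern the round-robin rule. The constants in the two exponents of \eqref{eq:main} do not match, and we do not determine the order of $\inf_\mu S(\mu)$ when $d$ is much larger than $\log N$. The distribution in Theorem~\ref{thm:hard} uses a very large number of length scales, so the threshold may be higher for data of bounded precision. The distribution in Theorem~\ref{thm:high} uses only scales within a factor $\mathrm{poly}(d)$ of each other.

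\section{Preliminaries}

We adopt the conventions of \cite{BD}. Logarithms are in base $2$, $B_r(x)$ is the open Euclidean ball, and $N=n/n_0=2^L$ for an integer $L\ge1$. A node of depth $l<L$ holds $2m_l$ points, where $m_l=n2^{-l-1}$. It splits coordinate $(l\bmod d)+1$ at the $m_l$-th smallest value, and that value goes left. All distributions are absolutely continuous, so ties have probability zero. We assume $n_0\ge2$, which gives
\begin{equation}\label{eq:sum}
\sum_{l<L}\frac1{2m_l}<\frac1{n_0}\le\frac12 .
\end{equation}
Constants in $\OO(\cdot)$ are absolute. The kissing number $\tau_d$ is the largest number of nonzero vectors in $\R^d$ with pairwise angles at least $60^\circ$.

Let $q$ be the query, $y$ the first data point, and $D$ the set of the other $n-1$ data points. Let $r(x)$ be the distance from $x$ to $D$. We work with a tree that depends only on $D$, which we call the \emph{skeleton}. A skeleton node of depth $l<L$ is an open box holding $2m-1$ points, where $m=m_l$, and the root is $\R^d$. Let $t_1<\dots<t_{2m-1}$ be the values of these points in the split coordinate $i$. The point with value $t_m$ is the \emph{pivot} and is discarded. The children are the parts of the box with $x_i<t_m$ and $x_i>t_m$. The part with $t_{m-1}<x_i<t_m$ is the node's \emph{gap}. The \emph{fraction} of a child is its $\mu$-mass divided by that of its parent. An \emph{address} is a sequence of $L$ left and right turns.

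Let $C(x)$ be the skeleton leaf containing $x$, and define the event
\[
\A=\{y\in C(q)\text{ and }\|q-y\|\le r(q)\}.
\]
Lemma~\ref{lem:sandwich} shows that
\begin{equation}\label{eq:sandwich}
n\,P(\A\text{ and $q$ lies in no gap})\;\le\;S(\mu)\;\le\;n\,P(\A).
\end{equation}

\section{Lower Bounds}

As in \cite{BD}, a lower bound is a result showing that the search performs badly. The distributions in this section have bounded support, so they can be moved into $[0,1]^d$ by a translation and a dilation without changing $S(\mu)$.

\subsection{Low-Dimensional Lower Bound}

Let $\nu$ be a distribution on $B_{1/4}(0)$ and let $1\le G\le n$ be an integer. Write $\nu_g$ for the translate of $\nu$ by $ge_1$. We call $\mu=\frac1G\sum_{g=1}^G\nu_g$ a \emph{chain}, and the balls $B_{1/4}(ge_1)$ its \emph{clusters}. For a chain, put
\[
\lambda=\frac nG,\qquad \sigma=\frac{2^{\lceil L/d\rceil}}{N},\qquad h(C)=\max_g\nu_g(C),\qquad H=h(C(q)).
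\]
Here $\lceil L/d\rceil$ is the number of depths at which coordinate $1$ is split, and $N^{-1+1/d}\le\sigma\le2N^{-1+1/d}$.

\begin{theorem}\label{thm:hard}
For some absolute constants $c_1,c_2>0$ and all $d$, $n$ and $n_0$, there is an absolutely continuous distribution $\mu$ on $\R^d$ with
\[
S(\mu)\le c_1\,2^{-c_2\min(d,L)}\,N^{-1+1/d}.
\]
\end{theorem}

\begin{proof}
In any chain, the query's leaf captures only an $\OO(\sigma)$ share of a cluster on average. To push the success probability below $\sigma$, we arrange each cluster in concentric shells. The tree will sort points by shell, while a typical point will be closer to the center than to the other data points in its shell. The center would ordinarily get leaves of its own and contribute about $\sigma$, even if its weight is small. We prevent this by adding decoys along the first axis.

\emph{Directions.} Suppose $d\ge4$ and let $k=\lfloor d/4\rfloor$. By Hoeffding's inequality, a random word of length $k$ over four letters agrees with a fixed word in at least $k/2$ places with probability at most $e^{-k/8}$. A greedy choice therefore gives at least $e^{k/8}$ words whose pairwise agreements are below $k/2$. Replace the letters by the basis vectors of $\R^4$, pad with zeros, perturb slightly, and normalize. This gives a set $\V\subset\R^d$ of at least $e^{k/8}$ unit vectors with strictly positive coordinates and pairwise inner products below $1/2$. Let $\eta$ be the smallest coordinate that occurs, and let $\rho=3/\eta$.

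Set $T=\lfloor\min(|\V|,1/\sigma)^{1/70}\rfloor$, and note that $1/\sigma\ge2^{3L/4-1}$. If $d<4$ or $T<2$, then $\min(d,L)=\OO(1)$ and Example~\ref{ex:needle} proves the theorem. Otherwise it is enough to construct a chain with $nP(\A)=\OO(\sigma/T)$. Take
\[
f=T^{-4},\qquad w=T^{-12},\qquad \Delta=\lfloor T^{-68}/\sigma\rfloor,\qquad J=\Delta T^{12},\qquad G=\lfloor n/T^{13}\rfloor .
\]
Since $n\ge1/\sigma\ge T^{70}$, we have $\Delta\ge1$ and
\[
\Delta/J=w,\qquad \tfrac12T^{-56}\le J\sigma\le T^{-56},\qquad T^{13}\le\lambda\le2T^{13}.
\]

\emph{The cluster.} Choose a random \emph{atom} as follows. With probability $w$ it is the origin, which forms shell $0$. Otherwise it is $\rho^ju$, where the shell $j$ is uniform on $\{1,\dots,J\}$, and independently $u$ is $e_1$ with probability $f$ and is uniform on $\V$ with probability $1-f$. The origin and the atoms $\rho^je_1$ are \emph{axial}. Their total weight is between $f$ and $2f$. Group $0$ consists of the axial atoms, and group $j\ge1$ consists of the non-axial atoms of shell $j$. We need three facts.
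\begin{enumerate}[(i)]
\item Every atom $x$ is strictly closer to the origin than to any atom of a higher shell. If $x$ is not axial, it is also strictly closer to the origin than to any other atom of its group.

The first claim holds because $\rho\ge3$, and the second because inner products in $\V$ are below $1/2$.

\item If $x$ is axial and in shell $j$, and $j''<j'<j$, then $x$ is strictly closer to every atom of shell $j'$ than to any atom of shell $j''$.

Indeed, for $z=\rho^{j'}u$ with $1\le j'<j$,
\[
\|x\|^2-\|x-z\|^2=\rho^{j+j'}(2u_1-\rho^{j'-j})\in[3\rho^{j+j'-1},\,2\rho^{j+j'}].
\]
These intervals are positive, disjoint and increasing in $j'$, while the origin gives the value $0$.

\item A box containing atoms of two different groups meets one of the $J$ lines $\ell_j=\{x:x_2=\dots=x_d=2\rho^{j-1}\}$, $1\le j\le J$.

Indeed, coordinates $2,\dots,d$ are at least $3\rho^{j-1}$ on group $j$ and at most $\rho^{j-1}$ on all earlier groups.
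\end{enumerate}
Add to the atom an independent uniform point of $[0,\epsilon]^d$. Facts (i)--(iii) rest on finitely many strict inequalities, so for small $\epsilon$ they also hold for the perturbed points. Shrink the whole picture, lines included, until the resulting distribution $\nu$ lies in $B_{1/4}(0)$, and let $\mu$ be its chain. The lines are parallel to $e_1$, so the same lines serve for every cluster. Each sample from $\mu$ now has a cluster, an atom, a shell and a group.

\emph{Exceptional queries.} Let $j$ be the shell of $q$. Let $F$ be the union of the following events, all of which are determined by $q$ and $D$.
\begin{itemize}
\item[$F_1$:] $D$ has no point in shell $0$ of the cluster of $q$.
\item[$F_2$:] $j>\Delta$, and $D$ has no point in shells $j-\Delta,\dots,j-1$ of that cluster.
\item[$F_3$:] $C(q)$ meets one of the lines $\ell_1,\dots,\ell_J$.
\item[$F_4$:] The first side of $C(q)$ does not contain the projection of that cluster to the first axis.
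\end{itemize}
Each of $F_1$ and $F_2$ requires $D$ to miss a set of mass at least $w/(2G)$, so each has probability at most $e^{-\lambda w/4}\le e^{-T/4}$. A line parallel to $e_1$ can enter both children of a node only when coordinate $1$ is split, so it meets at most $N\sigma$ leaves. By Cauchy--Schwarz and Lemma~\ref{lem:beta}(b),
\[
P(F_3)\le\Bigl(JN\sigma\cdot\E\sum_C\mu(C)^2\Bigr)^{1/2}\le\sqrt{2J\sigma}=\OO(T^{-28}),
\]
where the sum is over skeleton leaves. The first side of a leaf covers at most two cluster projections partially, so Lemma~\ref{lem:chain}(a) gives $P(F_4)\le\frac2G\E\sum_Ch(C)=\OO(\lambda\sigma)=\OO(T^{-57})$. Altogether $P(F)=\OO(T^{-28})$.

\emph{Bounding $nP(\A)$.} By Lemma~\ref{lem:chain}(b), outcomes with $q$ and $y$ in different clusters contribute $\OO(\sigma\lambda e^{-\lambda/4})=\OO(\sigma/T)$. Given $q$ and $D$, the probability that $y$ lies in both $C(q)$ and the cluster of $q$ is at most $H/G$. By Lemma~\ref{lem:chain}(a), outcomes in $F$ with $q$ and $y$ in the same cluster therefore contribute at most
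\[
\lambda\,\E[H\one_F]\le\lambda\sqrt{\E[H^2]\,P(F)}=\OO(\sigma/T).
\]
In all remaining outcomes of $\A$, the points $q$ and $y$ share a cluster and $F$ fails. Since $F_3$ fails, (iii) shows that they also share a group.

Suppose the group is not $0$. Since $F_1$ fails and $\|q-y\|\le r(q)$, fact (i) forces $q$ and $y$ to share an atom. A non-axial atom has weight at most $1/(J|\V|)$, so this case contributes at most
\[
\frac{\lambda}{J|\V|}\le\frac{4T^{69}\sigma}{|\V|}\le\frac{4\sigma}T .
\]

Suppose finally that both points are axial. By (i), the shell of $y$ is at most $j$. If $j>\Delta$, it is also at least $j-\Delta$, by (ii) and the failure of $F_2$. The atoms available to $y$ thus have total weight at most $2wf$ when $j>\Delta$, and at most $2w$ when $j\le\Delta$. All axial atoms have the same law in coordinates $2,\dots,d$. Since $F_4$ fails, all axial atoms of the cluster therefore have the same proportion of their mass in $C(q)$, and this proportion is at most $H/f$. As $P(q\text{ is axial})\le2f$ and $P(j\le\Delta)\le2w$, Cauchy--Schwarz bounds the contribution of this case by
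\[
\lambda\,\E\Bigl[\frac Hf\bigl(2wf\,\one_{q\text{ is axial}}+2w\,\one_{j\le\Delta}\bigr)\Bigr]
\le2\lambda w\sqrt{\E[H^2]}\,\Bigl(\sqrt{2f}+\frac{\sqrt{2w}}f\Bigr)=\OO(\sigma/T).
\]
The four contributions sum to $\OO(\sigma/T)$, and the theorem follows from \eqref{eq:sandwich}.
\end{proof}

The next lemma shows that each split on one of the coordinates $2,\dots,d$ roughly halves a cell's share of a cluster. Some care is needed because the splits on coordinate $1$ pass through clusters.

\begin{lemma}\label{lem:chain}
Every chain satisfies the following.
\begin{enumerate}[(a)]
\item $\E[H^2]=\OO(\sigma^2)$, and $\E\sum_Ch(C)=\OO(N\sigma)$, where the sum is over skeleton leaves.
\item $nP(\A\text{, and $q$ and $y$ lie in different clusters})=\OO(\sigma\lambda e^{-\lambda/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a skeleton box $C=I\times R$ with first side $I$, let $W(C)=G\mu(C)/\nu(\R\times R)$. We have $\nu_g(C)\le\nu(\R\times R)$, with equality if $I$ contains the projection of cluster $g$. If $I$ contains exactly $k$ of the projections, it meets at most two others, and so $k\le W(C)\le k+2$. It follows that an entire run of splits on coordinates $2,\dots,d$ changes $W$ by at most $2$. A split on coordinate $1$ multiplies $W$ by the child's fraction. At the root, $W=G$.

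Let $C$ be a leaf. Let $b_1,\dots,b_s$ be the fractions on its path at the $s=\lceil L/d\rceil$ splits of coordinate $1$, and let $\Pi$ be the product of the other $L-s$ fractions. By the previous paragraph,
\[
W(C)\ge Gb_1\cdots b_s-2\sum_{j=1}^sb_{j+1}\cdots b_s .
\]
Hence $Gb_1\cdots b_s\le Z\max(W(C),1)$, where $Z=1+2\sum_{j=1}^sb_{j+1}\cdots b_s$. Also, $h(C)$ is at most $\nu(\R\times R)$ and at most $G\mu(C)$. Therefore
\[
h(C)\le\frac{G\mu(C)}{\max(W(C),1)}=\frac{Gb_1\cdots b_s\,\Pi}{\max(W(C),1)}\le Z\,\Pi .
\]
We now apply Lemma~\ref{lem:beta}. Along a fixed address the fractions are independent with mean $1/2$, so $\E[Z\Pi]\le5\cdot2^{s-L}=5\sigma$. Along the path of $q$ they are independent with second moments $\frac14(1+\frac3{2m_l+1})\le\frac25$. Minkowski's inequality then gives $\E[Z^2]=\OO(1)$, and \eqref{eq:sum} gives $\E[\Pi^2]\le e^{3/2}\sigma^2$. This proves (a).

For (b), define the offset of a cluster as the absolute difference between its index and that of the cluster of $q$. Let $K$ be the largest offset of a cluster containing a point within distance $r(q)$ of $q$. If $K\ge k\ge1$, then $r(q)>k-\frac12$. In that case $D$ misses every cluster of offset less than $k$, and there are at least $k$ such clusters. Thus $P(K\ge k)\le e^{-k(n-1)/G}\le e^{-k\lambda/2}$, and $\E[K^2]=\OO(e^{-\lambda/2})$ because $\lambda\ge1$. The quantity in (b) is at most $\lambda\,\E[2KH]$, so Cauchy--Schwarz and (a) finish the proof.
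\end{proof}

\begin{example}\label{ex:needle}
Take $G=n$ and let $\nu$ be uniform on a small cube. Then $\lambda=1$, and Lemma~\ref{lem:chain} gives $S(\mu)\le\E[H]+\OO(\sigma)=\OO(N^{-1+1/d})$. This chain is a product distribution. In fixed dimension, the worst case in \eqref{eq:main} is therefore attained up to a constant with independent coordinates.
\end{example}

\subsection{High-Dimensional Lower Bound}

In higher dimension, the first two splits alone can separate almost every query from its nearest neighbor.

\begin{theorem}\label{thm:high}
Let $n$ exceed a suitable absolute constant, let $N\ge4$, and let $d=(\log n)^a\le n$ with $a\ge3$. There is an absolutely continuous distribution $\mu$ on $\R^d$ with
\[
S(\mu)\le n^{1-a/5}.
\]
\end{theorem}

\begin{proof}
Let $k=\lfloor\log n/(2\log\log n)\rfloor$, so that $k^k\le\sqrt n$. By Bertrand's postulate there is a prime $Q$ with $\sqrt d/3\le Q\le\sqrt{d-3}$, and $Q>k$ for large $n$. Following \cite{KM}, let $\mathcal P_+$ be the polynomials over $\mathbb F_Q$ of degree less than $k$, and let $\mathcal P_-$ be the monic polynomials of degree $k$. Encode a polynomial by the indicator of its graph, a vector in $\{0,1\}^{Q^2}$. Polynomials that agree at exactly $j$ points are then at squared distance $2(Q-j)$. Each family has $Q^k$ members, and two members of one family agree at fewer than $k$ points. Every member of either family agrees at exactly $k$ points with $\binom Qk\ge Q^k/k^k$ members of the other, one for each monic polynomial of degree $k$ with $k$ distinct roots.

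An atom consists of a \emph{label} in the first three coordinates, followed by an encoded polynomial and then by zeros. The labels $(\pm\frac12,0,0)$ have probability $1/3$ each, and the labels $(0,\pm\frac12,2Q)$ have probability $1/6$ each. Two labels are \emph{opposite} if they differ only in sign. Given the label, the polynomial is uniform on the family with the same sign. Let $\mu$ be the law of the atom plus an independent uniform point of $[0,\epsilon]^d$, where $\epsilon=1/(20d)$. Distances between atoms are at most $3\sqrt d$, so the noise changes each squared distance by less than $1/2$.

Call an atom a \emph{partner} of $q$ if its label is opposite to that of $q$ and the two polynomials agree at $k$ points. Partners are at squared distance $2(Q-k)+1$ from the atom of $q$, and their total weight is at least $1/(6\sqrt n)$. All remaining atoms, apart from that of $q$ itself, are at squared distance at least $2(Q-k)+2$. So the nearest neighbor of $q$ has the opposite label, except with probability at most $nQ^{-k}+e^{-\sqrt n/6}$.

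By Hoeffding's inequality, except with probability $4e^{-n/72}$, each of the labels $(\pm\frac12,0,0)$ is carried by more than $n/4$ and fewer than $n/2$ data points. In that case the root threshold lies in $[0,\epsilon]$, which separates these two labels. Each child of the root has a majority of points with one of these labels, so its threshold in coordinate $2$ also lies in $[0,\epsilon]$. Hence no leaf contains points with opposite labels, and
\[
S(\mu)\le nQ^{-k}+e^{-\sqrt n/6}+4e^{-n/72}.
\]
Finally, $k\log Q\ge(\frac14-o(1))\,a\log n$ uniformly in $a\ge3$. The last two terms are $o(n^{1-a/5})$ because $a\le\log n$.
\end{proof}

\section{Upper Bounds}

We turn to guarantees on the success probability.

\subsection{Upper Bound for Arbitrary Distributions}

\begin{theorem}\label{thm:all}
Every absolutely continuous distribution $\mu$ on $\R^d$ satisfies
\[
S(\mu)\ge\frac{N^{-1+1/d}}{24\,d\,\tau_d}.
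\]
\end{theorem}

\begin{proof}
Fix $D$. Let $U$ be the union of the skeleton leaves, with all gaps and all points of $D$ removed. Join distinct points $x,x'\in U$ by an edge if they lie in the same leaf and $\|x-x'\|<\max(r(x),r(x'))$. We first show that every independent set in this graph has size at most
\[
\alpha=3d\,\tau_d\,nN^{1-1/d}.
\]

For each point $x$ of an independent set, choose a nearest point $z\in D$, and let $\pi$ be the point of the closure of $C(x)$ nearest to $z$. Give $x$ the tag $(C(x),\pi)$. The point $\pi$ is obtained by clamping each coordinate of $z$ to the corresponding side of the box, so $\|x-\pi\|\le r(x)$. Moreover $x\ne\pi$, since otherwise $\pi$ would be interior to the box and we would have $x=z\in D$. If $x$ and $x'$ have the same tag, independence gives
\[
\|x-x'\|\ge\max(\|x-\pi\|,\|x'-\pi\|),
\]
so they subtend an angle of at least $60^\circ$ at $\pi$. Each tag is therefore used at most $\tau_d$ times.

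It remains to count tags. A tag is determined by a leaf and a point of $D$. If $d\ge L$, there are thus at most $nN\le2nN^{1-1/d}$ tags. Suppose $d<L$. Then $d+L/d\le L+1$, so $2^dN^{1/d}\le2N\le n$. The tags in which $\pi$ is a vertex of the leaf therefore number at most $2^dN\le nN^{1-1/d}$. In any other tag, some coordinate $z_i$ lies in the open $i$-th side of the leaf, so the leaf meets the hyperplane $\{x:x_i=z_i\}$. This hyperplane enters at most one child at each split of coordinate $i$. It therefore meets at most $2^{L-\lfloor L/d\rfloor}\le2N^{1-1/d}$ leaves. Summing over $z$ and $i$, there are at most $(2d+1)nN^{1-1/d}$ tags in all, which proves the bound $\alpha$.

Now sample $k$ independent points from $\mu$ conditioned on $U$, and let $p$ be the probability that two given ones are adjacent. By Tur\'an's theorem, the graph they induce has average degree at least $k/\alpha-1$. Hence $(k-1)p\ge k/\alpha-1$, and letting $k\to\infty$ gives $p\ge1/\alpha$. Since $q$ and $y$ are exchangeable given $D$,
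\[
P(\A\text{ and }q\in U\mid D)\ge\tfrac12\,p\,\mu(U)^2\ge\frac{\mu(U)^2}{2\alpha}.
\]
Lemma~\ref{lem:beta}(c) gives $\E[\mu(U)^2]\ge(\E\mu(U))^2\ge1/4$. By \eqref{eq:sandwich}, $S(\mu)\ge n/(8\alpha)$.
\end{proof}

\begin{corollary}\label{cor:threshold}
There is an absolute constant $c$ such that, as $N\to\infty$ and uniformly in $n_0\ge2$,
\[
N\inf_\mu S(\mu)\longrightarrow
\begin{cases}
\infty&\text{if }d\le1.5\sqrt{\log N},\\
0&\text{if }d\ge c\sqrt{\log N}.
\end{cases}
\]
\end{corollary}

\begin{proof}
Kabatiansky and Levenshtein \cite{KL} proved that $\tau_d\le2^{(0.401+o(1))d}$, so $24d\tau_d=\OO(2^{0.41d})$. For $d\le1.5\sqrt L$ we have $L/d-0.41d\ge0.05\sqrt L$, and Theorem~\ref{thm:all} gives the first limit. If $c^2>1/c_2$ and $d\ge c\sqrt L$, then $L/d-c_2\min(d,L)\to-\infty$, and Theorem~\ref{thm:hard} gives the second.
\end{proof}

\subsection{Upper Bound for Product Distributions}

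\begin{theorem}\label{thm:product}
There are numbers $\kappa(n_0)$, with $\inf_{n_0\ge2}\kappa(n_0)>0$ and $\lim_{n_0\to\infty}\kappa(n_0)=1$, such that every absolutely continuous product distribution $\mu$, in every dimension, satisfies
\[
S(\mu)\ge\frac{\kappa(n_0)}N .
\]
\end{theorem}

\begin{proof}
If $d=1$, the search can fail only when $q$ falls between consecutive data points in different leaves. This has probability $(N-1)/(n+1)\le1/2$, so $S(\mu)\ge1/N$. Assume from now on that $d\ge2$. The plan is to replace the skeleton by a grid, and to apply an inequality for grids that does not depend on the dimension (Lemma~\ref{lem:grid}).

Fix an address $\omega$, and let $\beta_l$ be the fraction of the left child of the node of depth $l$ on that address. Because $\mu$ is a product, this node cuts its side in the split coordinate at the $\beta_l$-quantile of the marginal restricted to that side. Almost surely, then, the vector $\beta=(\beta_0,\dots,\beta_{L-1})$ determines all thresholds on the path and the leaf $C_\omega(\beta)$. By Lemma~\ref{lem:beta}(a), the law of $\beta$ is the same for every $\omega$. In a sum of expectations over addresses we may therefore use one common vector $\beta$. For fixed $\beta$, the $i$-th side of $C_\omega(\beta)$ depends only on the turns made at splits of coordinate $i$. So the $N$ boxes $C_\omega=C_\omega(\beta)$ form a grid.

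Let $\Gamma=\prod_{l<L}2\min(\beta_l,1-\beta_l)\le1$. On every address,
\begin{equation}\label{eq:gamma}
\text{a product of fractions from $j$ distinct depths is at least }\Gamma2^{-j}.
\end{equation}
Put $\delta_k=1/(4k^2\sqrt{n_0})$. If coordinate $i$ is ever split, let $L-k(i)$ be the last depth at which this happens. The numbers $k(i)\ge1$ are distinct. The \emph{core} of a grid interval on axis $i$ is obtained by removing a $\delta_{k(i)}$ share of its mass from each end. An unsplit axis is its own core. Let $C^\circ_\omega$ be the product of the cores of the sides of $C_\omega$. By \eqref{eq:gamma},
\[
\mu(C_\omega^\circ)\ge\frac{\kappa_1\Gamma}N,\qquad\text{where }\kappa_1=\prod_{k\ge1}(1-2\delta_k).
\]

Let $\psi$ be the function of Lemma~\ref{lem:empty}. Using \eqref{eq:sandwich} and Lemma~\ref{lem:empty}, and then Lemma~\ref{lem:grid},
\begin{align*}
S(\mu)&\ge n\,\E\sum_\omega\int_{C^\circ_\omega}\int_{C_\omega}\psi\Bigl(\frac n\Gamma\,\mu\bigl(B_{\|q-y\|}(q)\bigr)\Bigr)\,d\mu(y)\,d\mu(q)\\
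&\ge n\,\E\Bigl[\frac{\kappa_1\Gamma}N\int_0^1\psi\Bigl(\frac{n\theta}\Gamma\Bigr)\,d\theta\Bigr]
=\frac{\kappa_1\,\E[\Gamma^2]}N\int_0^\infty\psi(u)\,du .
\end{align*}
The last step uses that $\psi$ vanishes beyond $n_0\le n/\Gamma$. The $\beta_l$ are independent, with mean $1/2$ and variance $1/(4(2m_l+1))$. Hence
\[
\E[\Gamma]=\prod_{l<L}\bigl(1-2\,\E|\beta_l-\tfrac12|\bigr)\ge\kappa_2,\qquad\text{where }\kappa_2=\prod_{k\ge1}\bigl(1-(n_02^k)^{-1/2}\bigr).
\]
Take $\kappa(n_0)=\min(1,\kappa_1\kappa_2^2\int_0^\infty\psi)$. The numbers $\kappa_1$, $\kappa_2$ and $\int_0^\infty\psi$ depend only on $n_0$, are positive for each $n_0\ge2$, and tend to $1$.
\end{proof}

The next lemma is the main reason that independence helps. It says that a ball centered at one point of a grid cell and passing through another point of the same cell is, on average, no heavier than for two unrelated points. The proof places all such balls inside the sublevel sets of a single function, in the spirit of the argument that gives pure equilibria in potential games \cite{MS}.

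\begin{lemma}\label{lem:grid}
Let $\mu=\mu_1\otimes\dots\otimes\mu_d$. Partition each axis into finitely many intervals, and give each interval a subinterval of positive mass, called its core. For a cell $C$ of the resulting grid, let $C^\circ$ be the product of the cores of its sides. Then every nonincreasing function $\varphi:[0,1]\to[0,\infty)$ satisfies
\[
\sum_C\frac1{\mu(C^\circ)}\int_{C^\circ}\int_C\varphi\bigl(\mu(B_{\|q-y\|}(q))\bigr)\,d\mu(y)\,d\mu(q)\ge\int_0^1\varphi(\theta)\,d\theta .
\]
\end{lemma}

\begin{proof}
For each axis $i$ and each of its intervals $I$, independently draw $a_{i,I}$ from $\mu_i$ conditioned on the core of $I$. For $y\in C=I_1\times\dots\times I_d$, let $x(y)=(a_{1,I_1},\dots,a_{d,I_d})$, and let $B(y)$ be the open ball with center $x(y)$ and radius $\|y-x(y)\|$. Since $\mu$ is a product, $x(y)$ has the law of $\mu$ conditioned on $C^\circ$. The left side of the lemma is therefore $\E\int\varphi(\mu(B(y)))\,d\mu(y)$. We bound the integral for every choice of the $a_{i,I}$.

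Choose constants $c_{i,I}$ so that the function $\Phi_i$ which equals $(t-a_{i,I})^2+c_{i,I}$ on each interval $I$ is continuous. Then $\Phi_i(t)-t^2$ is piecewise linear, and its slopes $-2a_{i,I}$ decrease from left to right. It is thus concave and lies below each of its linear pieces. In other words,
\[
\Phi_i(t)\le(t-a_{i,I})^2+c_{i,I}\qquad\text{for all $t\in\R$ and all $I$}.
\]
Let $\Phi(p)=\sum_i\Phi_i(p_i)$. If $y\in I_1\times\dots\times I_d$ and $p\in B(y)$, then
\[
\Phi(p)\le\|p-x(y)\|^2+\sum_ic_{i,I_i}<\|y-x(y)\|^2+\sum_ic_{i,I_i}=\Phi(y).
\]
So $\mu(B(y))\le\mu\{p:\Phi(p)<\Phi(y)\}$. When $y$ has law $\mu$, the right side is stochastically dominated by a uniform variable on $[0,1]$. The lemma follows because $\varphi$ is nonincreasing.
\end{proof}

The last step is to check that conditioning on one path of the skeleton does not make a light ball much more likely to contain a data point.

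\begin{lemma}\label{lem:empty}
There is a nonincreasing function $\psi:[0,\infty)\to[0,1]$, depending only on $n_0$ and vanishing on $[n_0,\infty)$, whose integral is positive and tends to $1$ as $n_0\to\infty$, and which has the following property. In the proof of Theorem~\ref{thm:product}, with $d\ge2$, condition on the vector $\beta$ of an address $\omega$. For every $q\in C^\circ_\omega$ and every ball $B$ centered at $q$,
\[
P(B\cap D=\emptyset\text{ and $q$ lies in no gap}\mid\beta)\ge\psi(u),\qquad\text{where }u=n\mu(B)/\Gamma .
\]
\end{lemma}

\begin{proof}
Condition also on the roles of the points of $D$, as in Lemma~\ref{lem:beta}(a), so that these points are independent. We consider the three ways in which the event can fail.

First take the points that are not pivots on the path. Each is drawn from $\mu$ conditioned on the leaf or on a sibling of a node of the path, and these boxes are disjoint. A box of depth $l$ holds fewer than $n2^{-l}$ points and has mass at least $\Gamma2^{-l}$, by \eqref{eq:gamma}. The probabilities that the individual points fall in $B$ are therefore each at most $u/n_0$, and their sum is at most $u$. By concavity of $p\mapsto\ln(1-p)$, all of these points miss $B$ with probability at least $(1-u/n_0)_+^{n_0}$.

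Next take the pivot of depth $L-k$, with split coordinate $i$ and threshold $t$. Let $R$ be the box obtained from that node by replacing its $i$-th side with the interval between $q_i$ and $t$. Moving the $i$-th coordinate of a point of $B$ from $t$ toward $q_i$ keeps the point in $B$. As $\mu$ is a product, the pivot lies in $B$ with probability at most $\mu(B)/\mu(R)$. The threshold $t$ lies outside the open $i$-th side of $C_\omega$, and $q_i$ lies in the core of that side. So the interval between them has at least $\delta_{k(i)}\ge\delta_k$ times the mass of that side. Thus $\mu(R)$ is at least $\delta_k$ times a product of fractions: one from each of the first $L-k$ depths, and one from each of the $\lceil k/d\rceil\le\lceil k/2\rceil$ remaining splits of coordinate $i$. By \eqref{eq:gamma}, $\mu(R)\ge\delta_k\Gamma2^{\lfloor k/2\rfloor}/N$. The probability that some pivot on the path lies in $B$ is therefore at most
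\[
\sum_{k\ge1}\frac{u}{n_0\,\delta_k\,2^{\lfloor k/2\rfloor}}=\frac{c_0u}{\sqrt{n_0}},\qquad\text{where }c_0=\sum_{k\ge1}4k^22^{-\lfloor k/2\rfloor}.
\]

Finally consider the gaps. For a split coordinate $i$, the node reached just after its last split holds $n_02^{k(i)-1}-1$ points. If one of them has $i$-th coordinate greater than $q_i$, then $q$ lies in no gap of coordinate $i$, because that point belongs to every left child that $q$ enters at a split of this coordinate. The $i$-th coordinates of these points are drawn from $\mu_i$ conditioned on the $i$-th side of $C_\omega$. Each exceeds $q_i$ with probability at least $\delta_{k(i)}$, independently across points and across coordinates. So $q$ avoids all gaps with probability at least
\[
\gamma=\prod_{k\ge1}\Bigl(1-(1-\delta_k)^{n_02^{k-1}-1}\Bigr).
\]
The $k$-th factor is at least $1-\exp(-\sqrt{n_0}\,2^k/(16k^2))$. Hence $\gamma>0$, and $\gamma\to1$ as $n_0\to\infty$.

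By a union bound we may take
\[
\psi(u)=\Bigl((1-u/n_0)_+^{n_0}-\frac{c_0u}{\sqrt{n_0}}-(1-\gamma)\Bigr)_+ .
\]
This function is continuous with $\psi(0)=\gamma>0$, so its integral is positive. It is bounded by $e^{-u}$ and converges to $e^{-u}$ pointwise, so its integral tends to $1$.
\end{proof}

The limiting constant in Theorem~\ref{thm:product} cannot be improved.

\begin{example}
Let $d>L$ and let $\mu$ be uniform on $[0,\epsilon]^L\times[0,1]^{d-L}$. The tree reads only the first $L$ coordinates. With probability tending to $1$ as $\epsilon\to0$, the nearest neighbor is the data point closest to $q$ in the remaining coordinates. The index of that point is uniform and is independent of the set of indices in the query's leaf. Hence $S(\mu)\to1/N$.
\end{example}

\section{Technical Lemmas}

\begin{lemma}\label{lem:sandwich}
The inequalities \eqref{eq:sandwich} hold for every absolutely continuous $\mu$.
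\end{lemma}

\begin{proof}
By symmetry of the data points, $S(\mu)$ is $n$ times the probability that $\|q-y\|\le r(q)$ and that $q$ and $y$ reach the same leaf of the $k$-d tree built on $D\cup\{y\}$.

We claim that at each depth, the $k$-d tree node containing $y$ holds exactly $y$ and the points of the skeleton node containing $y$. This is true at the root. Suppose it is true at a node with split coordinate $i$ and skeleton values $t_1<\dots<t_{2m-1}$. If $y_i>t_m$, the $k$-d tree threshold is $t_m$, and $y$ goes right together with the points of values $t_{m+1},\dots,t_{2m-1}$. If $y_i<t_m$, the threshold is $\max(t_{m-1},y_i)\in[t_{m-1},t_m)$, and $y$ goes left together with the points of values $t_1,\dots,t_{m-1}$. This proves the claim.

In both cases, a query that follows $y$ in the $k$-d tree also follows it in the skeleton. A query that follows $y$ in the skeleton, and is not in the node's gap, also follows it in the $k$-d tree.
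\end{proof}

\begin{lemma}\label{lem:beta}
The skeleton of an absolutely continuous distribution $\mu$ has the following properties.
\begin{enumerate}[(a)]
\item Along a fixed address, the fractions produced by the splits at depths $l=0,\dots,L-1$ are independent, with laws $\Bet(m_l,m_l)$. Condition on the thresholds along the path and on the role of each point of $D$, that is, on which pivot of the path it is, or else which sibling box or final leaf it enters. Then the points are independent. A pivot of the path is drawn from $\mu$ conditioned on its node and on the value of its split coordinate. Any other point is drawn from $\mu$ conditioned on its box.
\item Along the path of $q$, the fractions are independent, with laws $\Bet(m_l+1,m_l)$. Their means are $\frac12(1+\frac1{2m_l+1})$ and their second moments are $\frac14(1+\frac3{2m_l+1})$. In particular, $\E\sum_C\mu(C)^2=\E\,\mu(C(q))\le2/N$.
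\item The query lies in a gap with probability at most $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that, given the earlier splits, a node holds $2m-1$ independent samples from $\mu$ conditioned on its box. The conditional distribution function of the split coordinate is continuous, so it maps their values to independent uniform variables on $[0,1]$. The left fraction is the median of these variables. It has the symmetric law $\Bet(m,m)$, whatever the earlier splits were. Given the threshold, the identity of the pivot and the side taken by each other point, the joint density of the points factors. The points in each child are then independent samples from $\mu$ conditioned on that child. Induction on the depth proves (a).

The query enters a child with probability equal to its fraction $b$. This multiplies the $\Bet(m,m)$ density by $2b$ and gives $\Bet(m+1,m)$, whose moments are as stated. By \eqref{eq:sum}, the product of the means is at most $e^{1/2}/N$. This proves (b).

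The share of a node's mass that lies in its gap is a spacing of $2m-1$ uniform variables, and has mean $1/(2m)$. So $q$ lies in a gap of depth $l$ with probability $1/(2m_l)$, and (c) follows from \eqref{eq:sum}.
\end{proof}

\end{document}
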